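\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\title[A sharp threshold for optimal fractional powers]{A sharp threshold for the existence of optimal time-dependent fractional powers under stochastic PDE constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

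\begin{abstract}
We minimize a tracking cost, path by path, subject to $dy+\cL^{s(t)}y\,dt=dW$, where the control is the exponent $s(t)$. The data are smooth, the covariance of $W$ is bounded and commutes with $\cL$, its trace over the eigenvalues of $\cL$ up to $r$ grows like $r^\gamma$, and the exponents range in a compact subset of $(\gamma,\infty)$. We show that solvability changes at the exponent $2\gamma$. If at most one admissible exponent is smaller than $2\gamma$, an optimal control exists almost surely, without any convexity. If there are finitely many admissible exponents, all smaller than $2\gamma$, then almost surely no optimal control ever switches: every relaxed minimizer is either one constant power or a true mixture of powers on an interval of times. For two exponents $a<b$, with $b$ the more expensive one, the problem is almost surely solvable if and only if $b\ge2\gamma$. For the Dirichlet Laplacian on an interval with space-time white noise, the critical power is the Laplacian itself.
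\end{abstract}

\maketitle

\section{Introduction}

An optimal control problem may have no solution even though its controls take values in a compact set. A minimizing sequence can oscillate faster and faster, and its limit is then a relaxed control, that is, a probability measure on the control set at each time \cite{warga}. When the control is the power $s$ of a diffusion operator $\cL$, the limit changes the type of the state equation, since $\cL^s$ is replaced by an operator of mixed order
\[
\int \cL^s\,\nu_t(ds).
\]
Alternation between two kinds of motion is a standard model of search \cite{benichou}, and superpositions of diffusions of different orders are used in population dynamics \cite{DV}. In this work we ask which of the two is optimal in the presence of noise, and we find that the answer is decided by the spatial roughness of the noise.

Optimization with respect to the fractional power was introduced by Sprekels and Valdinoci \cite{SV}. See \cite{AOS} for the stationary problem and \cite{AKP} for control under an uncertain exponent. Our starting point is the paper \cite{GV} of Geldhauser and Valdinoci, who ask for the optimal diffusion pattern when the equation is driven by a trace-class Wiener process, and who optimize separately for each realisation. In these works the exponent is a single number, so that existence rests on compactness in one real variable. This argument is lost as soon as the exponent may vary in time. The usual convexity conditions cannot replace it, because a nontrivial convex combination of powers of $\cL$ is never a power of $\cL$.

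Pathwise control has a literature of its own, devoted mostly to dynamic programming, duality and maximum principles, see \cite{DB,DFG,HZ}. In deterministic bilinear control, oscillatory perturbations have been used to prove that optimal controls are bang-bang \cite{mazari}, and also that some minimizers are not \cite{MP}. We are not aware of earlier results on time-dependent exponents under noise, or of a transition between the two behaviours that is caused by the noise.

\medskip
\textbf{Problem statement}.
Let $D\subset\mathbb R^d$ be a bounded domain and let $\cL$ be a positive self-adjoint operator on $L^2(D)$ with compact inverse. Let $S\subset(0,\infty)$ be a compact set of admissible exponents, and write
\[
a:=\min S,\qquad b:=\max S.
\]
Given a target $y_D$ and a continuous penalty $\Phi:S\to\mathbb R$, the identification problem (IP) is to minimize, for a fixed realisation $\omega$, the cost
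\begin{equation}\label{cost}
\cJ(s)=\int_0^T\Big(\|y(t)-y_D(t)\|_{L^2(D)}^2+\Phi(s(t))\Big)\,dt
\end{equation}
over all measurable $s:[0,T]\to S$, subject to
\begin{equation}\label{state}
dy(t)+\cL^{s(t)}y(t)\,dt=dW(t),\qquad y(0)=y_0 .
\end{equation}
Here $W$ is a Wiener process whose covariance $Q$ need not have finite trace. Without noise, (IP) can be unsolvable: take $S=\{a,b\}$ and $\Phi=0$, let $y_0$ be an eigenfunction with eigenvalue $\lambda\ne1$, and let $y_D(t)=e^{-t(\lambda^a+\lambda^b)/2}y_0$.

\medskip
\textbf{Outline of this work}.
Section \ref{sec:notation} fixes the notation, and Section \ref{sec:construction} constructs the states and the relaxed minimizers. In Section \ref{sec:diff} we differentiate the cost and estimate the random part of the derivative, simultaneously for all controls. Section \ref{sec:exist} proves existence at and above the threshold, and Section \ref{sec:nonexist} proves that it fails below. The appendix contains a lemma on Brownian increments.

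The main results are Theorems \ref{thm:exist}, \ref{thm:mix} and \ref{thm:interval}. We summarize them as follows.

\begin{theorem}\label{thm:main}
Let $Q$ be bounded and diagonal in an eigenbasis of $\cL$. Suppose that the eigenvalues $\lambda_j$ of $\cL$ and $\mu_j$ of $Q$ satisfy
\begin{equation}\label{growth}
\sum_{\lambda_j\le r}\mu_j\asymp r^\gamma\quad\text{as }r\to\infty,\qquad 0<\gamma<a,
\end{equation}
and that $y_0$ and $y_D$ are deterministic and smooth in the sense of Assumption \ref{ass:data}.

\textbf{(i)} If at most one point of $S$ is smaller than $2\gamma$, then almost surely (IP) has a solution for every $\Phi$.

\textbf{(ii)} If $S\subset(\gamma,2\gamma)$ is finite and $a<b$, then almost surely, for every $\Phi$, every solution of (IP) is constant in time. If in addition $a$ is the only minimum point of $\Phi$, then (IP) has no solution with positive probability, and with probability one when $b\ge2a-\gamma$.

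\textbf{(iii)} If $S=[a,b]\subset(\gamma,2\gamma)$ and $a<b$, there is a concave quadratic penalty for which (IP) has no solution with positive probability.

In particular, if $S=\{a,b\}$ and $\Phi(a)<\Phi(b)$, then (IP) is almost surely solvable if and only if $b\ge2\gamma$.
\end{theorem}

Under \eqref{growth}, the condition $a>\gamma$ is the one needed for all states to lie in $L^2(D)$. Part (i) uses only the upper bound in \eqref{growth} and one noisy mode with $\lambda_j\neq1$. For trace-class noise with such a mode, it therefore holds for every compact $S$.

For the Dirichlet Laplacian on an interval with space-time white noise we have $2\gamma=1$. If the choice is between the Laplacian and one fractional power $a\in(1/2,1)$, the optimum uses exactly one of them at almost every time. If the choice is between two fractional powers in $(1/2,1)$, an optimum which uses both has the form $(1-u(t))\cL^a+u(t)\cL^b$, with $u$ continuous and $0<u<1$ on some interval of times.

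The threshold comes from a competition within the switching function, which decides between two exponents $a<b$. Over a time $h$, the slow modes move this function by a Brownian increment of size $h^{1/2}$. The fast modes are so many that they contribute nearly their variance to the cost. This variance is a convex functional of the relaxed control, and through it the control can move the switching function by about $h^{1-\gamma/b}$. If $b\ge2\gamma$, this is too little to hold the switching function at the level where both exponents are equally good. If $b<2\gamma$, the convexity prevails and every switch can be improved by smoothing it. Two points require care. The optimal control depends on the whole path of the noise, so the It\^o isometry does not apply to it. Moreover, the relaxation time of a mode varies between $\lambda^{-b}$ and $\lambda^{-a}$ according to the control, so the convexity is not uniform.

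As in \cite{GV}, the optimization is pathwise. We do not treat controls that are required to be adapted, nor sets $S$ that have at least two points below $2\gamma$ and further points at or above it.

\section{Notation and setup}\label{sec:notation}

\subsection{The functional analytic setting}

Let $\{e_j\}$ be an orthonormal basis of $L^2(D)$ with $\cL e_j=\lambda_je_j$ and $0<\lambda_1\le\lambda_2\le\dots\to\infty$. Powers are spectral, that is, $\cL^se_j=\lambda_j^se_j$. We put $y_{0,j}=\langle y_0,e_j\rangle$ and $g_j(t)=\langle y_D(t),e_j\rangle$.

A \emph{relaxed control} is a measurable family $\nu=(\nu_t)_{t\in[0,T]}$ of probability measures on $S$. It is \emph{ordinary} if $\nu_t=\delta_{s(t)}$ for almost every $t$. Under weak convergence of the measures $\nu_t(ds)\,dt$, the relaxed controls form a compact metrizable space in which the ordinary ones are dense \cite[Chapter IV]{warga}.

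For a relaxed control, $\lambda>0$ and $t\le t'$, we define
\[
\psi_\lambda(t)=\int_S\lambda^s\,\nu_t(ds),\qquad
\Psi_\lambda(t,t')=\int_t^{t'}\psi_\lambda(r)\,dr,\qquad
E_\lambda(t,t')=e^{-\Psi_\lambda(t,t')},
\]
and the backward and forward relaxation times
\[
\tau^-(\lambda,t)=\int_0^tE_\lambda(r,t)^2\,dr,\qquad
\tau^+(\lambda,t)=\int_t^TE_\lambda(t,r)^2\,dr .
\]
They are nonincreasing in $\lambda$, they are at most $\lambda^{-a}$ when $\lambda\ge1$, and
\begin{equation}\label{tauode}
\partial_t\tau^-=1-2\psi_\lambda\tau^-,\qquad
\partial_t\tau^+=2\psi_\lambda\tau^+-1,\qquad
\partial_t(\tau^-\tau^+)=\tau^+-\tau^- .
\end{equation}
Whenever two times $t<t'$ are under consideration, we write $h=t'-t$ and $\Delta f=f(t')-f(t)$.

\subsection{The probabilistic setting}

The noise is $W=\sum_j\sqrt{\mu_j}\,B_je_j$, where the $B_j$ are independent Brownian motions. For $I=[r,t]$ we write $B_j(I)=B_j(t)-B_j(r)$. Consider the probability measure on $[t,t']$ given by
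\[
m_\lambda^{t,t'}(dr)=E_\lambda(t,t')\,\delta_t(dr)+\psi_\lambda(r)E_\lambda(r,t')\,dr .
\]
We define Wiener integrals path by path through integration by parts:
\begin{equation}\label{wiener}
Z_j(t,t'):=\int_t^{t'}E_{\lambda_j}(r,t')\,dB_j(r):=\int B_j([r,t'])\,m_{\lambda_j}^{t,t'}(dr),\qquad Z_j(t):=Z_j(0,t).
\end{equation}
This makes sense for all controls at once. Since $m_\lambda^{t,t'}([t,r])=E_\lambda(r,t')$, Jensen's inequality gives, for $0<\vartheta<1$,
\begin{equation}\label{jensen}
\int(t'-r)^\vartheta\,m_\lambda^{t,t'}(dr)\le\Big(\int_t^{t'}E_\lambda(r,t')\,dr\Big)^\vartheta .
\end{equation}

\section{Construction of solutions}\label{sec:construction}

The first two of the following assumptions are in force throughout. The third is used only in Section \ref{sec:nonexist}.

\begin{assumption}\label{ass:noise}
The sequence $\mu_j\ge0$ is bounded, and there is an index $k$ with $\mu_k>0$ and $\lambda_k\ne1$. For some $\gamma\in(0,a)$ we have $\sum_{\lambda_j\le r}\mu_j\le Cr^\gamma$ for all $r\ge1$.
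\end{assumption}

\begin{assumption}\label{ass:data}
The data are deterministic, the $g_j$ are Borel functions, and the numbers $d_j:=|y_{0,j}|+\sup_{[0,T]}|g_j|$ satisfy $\sum_j\lambda_j^{b+1}d_j<\infty$.
\end{assumption}

\begin{assumption}\label{ass:lower}
There is $c>0$ such that $\sum_{\lambda_j\le r}\mu_j\ge cr^\gamma$ for all large $r$.
\end{assumption}

\begin{example}
Let $\cL$ be the Dirichlet Laplacian and $Q=\cL^{-\alpha}$ with $0\le\alpha<d/2$. By Weyl's law, Assumptions \ref{ass:noise} and \ref{ass:lower} hold with $\gamma=d/2-\alpha$, provided that $a>\gamma$. If instead $Q$ has finite trace, the upper bound in Assumption \ref{ass:noise} holds with $\gamma=a/2$.
\end{example}

We set
\[
\eta:=\frac{a-\gamma}4,\qquad \sigma:=1-\frac\gamma b,
\]
and we fix $\vartheta\in(0,1/2)$ so close to $1/2$ that
\begin{equation}\label{theta}
b\,(1/2-\vartheta)\le\eta/4,\qquad\text{and also }\ \vartheta>\sigma\ \text{ in case }b<2\gamma .
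\end{equation}

\textbf{Notation}: From now on $C$ and $c$ denote positive constants. In bounds on expectations they are deterministic. In pathwise bounds they may be almost surely finite random variables, but they do not depend on the times, scales or spectral indices in the bound. They depend on the control only through parameters that have been fixed explicitly.

\begin{definition}
The state of a relaxed control $\nu$ is $y=\sum_jy_je_j$, where
\[
y_j(t)=y_{0,j}-\int_0^t\psi_{\lambda_j}(r)y_j(r)\,dr+\sqrt{\mu_j}\,B_j(t),
\]
that is, $y_j(t)=E_{\lambda_j}(0,t)y_{0,j}+\sqrt{\mu_j}\,Z_j(t)$. The cost $\cJ(\nu)$ is given by \eqref{cost}, with $\int\Phi\,d\nu_t$ in place of $\Phi(s(t))$.
\end{definition}

For a constant exponent this is the series solution of \eqref{state} used in \cite{GV}.

\begin{proposition}\label{prop:relax}
Almost surely there are numbers $z_j$ such that, for every relaxed control,
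\begin{equation}\label{zj}
\sup_{[0,T]}\big(|y_j|+|g_j|+\sqrt{\mu_j}\,|Z_j|\big)\le Cz_j,\qquad \sum_j\lambda_j^\eta z_j^2<\infty .
\end{equation}
On this event, for every $\Phi$, the cost is continuous on the relaxed controls and has a minimizer among them. Its minimum equals its infimum over the ordinary controls.
\end{proposition}

\begin{proof}
Let $\beta_j$ be the $\vartheta$-H\"older seminorm of $B_j$ and put $z_j=d_j+\sqrt{\mu_j}\,\beta_j\lambda_j^{-a\vartheta}$. The first bound follows from \eqref{wiener} and \eqref{jensen}. The series has finite expectation, because $2a\vartheta-\eta\ge a-3\eta/2>\gamma$.

Along a convergent sequence of relaxed controls, $\psi_{\lambda_j}$ converges weakly$^*$ in $L^\infty$ and $E_{\lambda_j}$ converges uniformly. By \eqref{wiener}, $y_j$ converges pointwise. Hence $\cJ$ is continuous by dominated convergence. Compactness and density give the remaining claims.
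\end{proof}

Thus the solutions of (IP) are exactly those relaxed minimizers which are ordinary.

\section{Differentiability of the cost functional}\label{sec:diff}

Fix $A>\lambda_k$ with $(A/2)^a\ge4$, put $\Lambda_n=A^n$, and divide the modes into blocks
\[
\cB_0=\{j:\lambda_j<\Lambda_1\},\qquad \cB_n=\{j:\Lambda_n\le\lambda_j<\Lambda_{n+1}\}\quad(n\ge1).
\]
Note that $k\in\cB_0$. Under Assumption \ref{ass:lower} we also take $A$ so large that $\sum_{j\in\cB_n}\mu_j\ge c\Lambda_n^\gamma$ for all $n\ge1$. We abbreviate
\[
\tau_n^\pm(t):=\tau^\pm(\Lambda_{n-1},t).
\]
Then $\tau^\pm(\lambda_j,\cdot)\le\tau_n^\pm$ for $j\in\cB_n$, while $\tau^\pm(\lambda_j,\cdot)\ge\tau_n^\pm$ for $j\in\cB_{n-2}$.

The adjoint state is
\begin{equation}\label{adjoint}
p_j(t)=2\int_t^TE_{\lambda_j}(t,r)(y_j-g_j)(r)\,dr,\qquad\text{so that}\quad p_j'=\psi_{\lambda_j}p_j-2(y_j-g_j).
\end{equation}
A \emph{weight} is one of the functions $w(\lambda)=\lambda^s$, $\lambda^{s'}-\lambda^s$ or $\lambda^s\log^2\lambda$, with exponents in $[a,b]$ and $s<s'$. We put $\|w\|_n=\sup_{[\Lambda_n,\Lambda_{n+1}]}(|w|+\lambda|w'|)$ and
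\[
\Gamma^N[w]=\sum_{\lambda_j<\Lambda_{N+1}}w(\lambda_j)\,y_jp_j,\qquad
\Gamma[w]=\lim_{N\to\infty}\Gamma^N[w],\qquad
H_t(s)=\Phi(s)-\Gamma[\lambda^s](t),
\]
whenever the limit exists. Let $\cJ^N$ be the cost in which only the modes with $\lambda_j<\Lambda_{N+1}$ are kept. For $\nu^\varepsilon=\nu+\varepsilon(\tilde\nu-\nu)$, differentiation of the linear equation for $y_j$ and Fubini's theorem give
\begin{equation}\label{derivative}
\frac d{d\varepsilon}\cJ^N(\nu^\varepsilon)=\int_0^T\!\!\int_S\big(\Phi(s)-\Gamma^N[\lambda^s](t)\big)\,(\tilde\nu_t-\nu_t)(ds)\,dt,
\end{equation}
where $\Gamma^N$ is computed for the control $\nu^\varepsilon$.

\subsection{A uniform estimate for products of Wiener integrals}

Let $P_j(t)=\int_t^TE_{\lambda_j}(t,r)Z_j(r)\,dr$. For zero data we have $y_jp_j=2\mu_jZ_jP_j$. For a deterministic control, the It\^o isometry gives
\begin{equation}\label{ito}
\E[Z_j(t)P_j(t)]=(\tau^-\tau^+)(\lambda_j,t).
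\end{equation}
This suggests the following decomposition, which we use for arbitrary controls. Put $\rho_j=y_jp_j$ for $j\in\cB_0$ and $\rho_j=y_jp_j-2\mu_jZ_jP_j$ otherwise. For $n\ge1$ let
\begin{align*}
M_n[w]&=2\sum_{j\in\cB_n}\mu_jw(\lambda_j)\,(\tau^-\tau^+)(\lambda_j,\cdot)\ \ge0,\\
R_n[w]&=2\sum_{j\in\cB_n}\mu_jw(\lambda_j)\,\big(Z_jP_j-(\tau^-\tau^+)(\lambda_j,\cdot)\big).
\end{align*}
Then
\begin{equation}\label{decomp}
\Gamma^N[w]=\sum_{\lambda_j<\Lambda_{N+1}}w(\lambda_j)\rho_j+\sum_{n=1}^N\big(M_n[w]+R_n[w]\big).
\end{equation}
The functions $y_j-\sqrt{\mu_j}Z_j$ and $p_j-2\sqrt{\mu_j}P_j$ are bounded by $Cd_j$. Hence $|\rho_j|\le Cd_j$ for $j\notin\cB_0$, and the series
\[
\Gamma_0[w]:=\sum_jw(\lambda_j)\rho_j
\]
converges uniformly with respect to time and control.

\begin{lemma}\label{lem:key}
To each compact interval $K\subset[0,T]$ of positive length one can associate a random variable $X_K\ge1$, jointly measurable in $K$ and $(B_j)_{j\ne k}$, such that $\sup_K\E X_K<\infty$ and the following holds almost surely. For all relaxed controls, all weights, all $K$, all $t<t'$ in $K$ and all $n\ge1$,
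\begin{gather}
|\Delta R_n[w]|\le C\|w\|_n\Lambda_n^{-\eta}\Big\{X_K|K|^{\frac12-\vartheta}\big(h\wedge\tau_n^-(t')\big)^\vartheta\tau_n^+(t')+\tau_n^-(t)^\vartheta\big(h\wedge\tau_n^+(t)\big)\Big\},\label{keyR}\\
\sum_{j\ne k}\lambda_j^{b+1}|\Delta\rho_j|\le CX_K|K|^{\frac12-\vartheta}h^\vartheta,\qquad
\big|\Delta\rho_k-\sqrt{\mu_k}\,p_k(t')\Delta B_k\big|\le Ch .\label{keyrho}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: definition of $X_K$.} For $n\ge1$ and $\Lambda_n\le x<\Lambda_{n+1}$ let
\[
\Xi_x(I,I')=\sum_{x\le\lambda_j<\Lambda_{n+1}}\mu_j\big(B_j(I)B_j(I')-|I\cap I'|\big).
\]
Taking suprema over intervals $I\subset K$ and $I'\subset[0,T]$, put
\[
[\Xi_x]_K=\sup\frac{|\Xi_x(I,I')|}{|K|^{1/2-\vartheta}|I|^\vartheta|I'|^\vartheta},\qquad
[B_j]_K=\sup\frac{|B_j(I)|}{|K|^{1/2-\vartheta}|I|^\vartheta}.
\]
By scaling, $\E[B_j]_K$ is a finite constant. The summands of $\Xi_x$ are independent and centered, and $\sum_{\cB_n}\mu_j^2\le C\Lambda_n^\gamma$ because $Q$ is bounded. For $q\ge2$, the Marcinkiewicz--Zygmund inequality therefore bounds the $L^q(\Omega)$ norm of $\Xi_x(I,I')$ by $C_q\Lambda_n^{\gamma/2}|I|^{1/2}|I'|^{1/2}$.

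Let $Y_{l,l'}$ be the maximum of $|\Xi_x(I,I')|$ over the dyadic subintervals $I$ of $K$ of generation $l$ and $I'$ of $[0,T]$ of generation $l'$. Then
\[
\E Y_{l,l'}\le C_q\Lambda_n^{\gamma/2}|K|^{1/2}\,2^{-(l+l')(1/2-1/q)} .
\]
Up to its endpoints, any subinterval is a non-overlapping union of dyadic ones, at most two of each generation. As $\Xi_x$ is continuous and additive in each argument, it follows that
\[
[\Xi_x]_K\le C|K|^{-1/2}\sum_{l,l'\ge0}2^{(l+l')\vartheta}Y_{l,l'} .
\]
Choosing $1/q<1/2-\vartheta$, we get $\E[\Xi_x]_K\le C\Lambda_n^{\gamma/2}$. Now define
\[
X_K=1+\sum_{n\ge1}\Lambda_n^{\eta-a\vartheta}\Big([\Xi_{\Lambda_n}]_K+\int_{\Lambda_n}^{\Lambda_{n+1}}[\Xi_x]_K\frac{dx}x\Big)
+\sum_{j\in\cB_0\setminus\{k\}}[B_j]_K+\sum_{j\notin\cB_0}\lambda_j^{b+1}d_j[B_j]_K .
\]
Its expectation is bounded, since $\eta-a\vartheta+\gamma/2\le-3\eta/4$. No control enters this definition. The rest of the proof is deterministic, on the event where \eqref{zj} holds and $X_{[0,T]}<\infty$.

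\emph{Step 2: proof of \eqref{keyrho}.} With $E=E_{\lambda_j}(t,t')$ we have
\begin{equation}\label{product}
\begin{aligned}
\Delta(y_jp_j)&=\big(y_j(t')-Ey_j(t)\big)p_j(t')-y_j(t)\big(p_j(t)-Ep_j(t')\big)\\
&=\sqrt{\mu_j}\,Z_j(t,t')\,p_j(t')-2y_j(t)\int_t^{t'}E_{\lambda_j}(t,r)(y_j-g_j)(r)\,dr .
\end{aligned}
\end{equation}
For $j\in\cB_0$ this gives $|\Delta\rho_j|\le C(|Z_j(t,t')|+h)$. For $j\notin\cB_0$ we subtract the same identity for zero data and obtain $|\Delta\rho_j|\le Cd_j(|Z_j(t,t')|+h)$. By \eqref{wiener} we have $|Z_j(t,t')|\le[B_j]_K|K|^{1/2-\vartheta}h^\vartheta$ and $Z_k(t,t')=\Delta B_k+O(h)$. Both claims in \eqref{keyrho} follow.

\emph{Step 3: proof of \eqref{keyR}.} For a continuous function $F$ of two intervals, define
\begin{align*}
\mathcal I_\lambda(F)={}&\int_{t'}^TE_\lambda(t',r)\iint F([r_1,t'],[r_2,r])\,m_\lambda^{t,t'}(dr_1)\,m_\lambda^{0,r}(dr_2)\,dr\\
&-\int_t^{t'}E_\lambda(t,r)\iint F([r_1,t],[r_2,r])\,m_\lambda^{0,t}(dr_1)\,m_\lambda^{0,r}(dr_2)\,dr .
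\end{align*}
For zero data, \eqref{product} says that $\Delta(Z_jP_j)=\mathcal I_{\lambda_j}(B_j(I)B_j(I'))$. Taking expectations for a fixed control and using \eqref{ito}, we find $\Delta(\tau^-\tau^+)(\lambda_j,\cdot)=\mathcal I_{\lambda_j}(|I\cap I'|)$. This identity does not involve the noise, so it holds for every control. Summation by parts in $\lambda_j$ now yields
\begin{equation}\label{abel}
\tfrac12\Delta R_n[w]=w(\Lambda_n)\,\mathcal I_{\Lambda_n}(\Xi_{\Lambda_n})+\int_{\Lambda_n}^{\Lambda_{n+1}}\partial_\lambda\big(w(\lambda)\mathcal I_\lambda(\Xi_x)\big)\Big|_{\lambda=x}\,dx .
\end{equation}

The function $\lambda\mapsto\mathcal I_\lambda(\Xi_x)$ is holomorphic in the right half-plane. Choose $c_0\le1/2$ such that $|\arg\lambda|\le\pi/(3b)$ on the disc $|\lambda-x|\le c_0x$. On this disc,
\[
|\psi_\lambda|\le\psi_{|\lambda|}\le2\operatorname{Re}\psi_\lambda,\qquad
\psi_{|\lambda|}\ge(A/2)^a\psi_{\Lambda_{n-1}}\ge4\psi_{\Lambda_{n-1}} .
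\]
Hence $|E_\lambda|\le E_{|\lambda|}^{1/2}\le E_{\Lambda_{n-1}}^2$. Also, $|m_\lambda^{t,t'}|$ is at most twice the probability measure built in the same way from $\psi_{|\lambda|}/2$. Applying \eqref{jensen} to that measure gives
\[
\int(t'-r)^\vartheta\,|m_\lambda^{t,t'}|(dr)\le2\big(h\wedge\tau_n^-(t')\big)^\vartheta\le C\Lambda_n^{-a\vartheta},
\]
and likewise for any other pair of times. Therefore, on the disc,
\[
|\mathcal I_\lambda(\Xi_x)|\le C\Lambda_n^{-a\vartheta}\Big\{[\Xi_x]_K|K|^{\frac12-\vartheta}\big(h\wedge\tau_n^-(t')\big)^\vartheta\tau_n^+(t')+[\Xi_x]_{[0,T]}\,\tau_n^-(t)^\vartheta\big(h\wedge\tau_n^+(t)\big)\Big\}.
\]
By Cauchy's estimate, $x\,\partial_\lambda\mathcal I_\lambda(\Xi_x)|_{\lambda=x}$ obeys the same bound. Inserting both bounds in \eqref{abel} and absorbing $X_{[0,T]}$ in $C$ proves \eqref{keyR}.
\end{proof}

When $K=[0,T]$, the factor $X_K|K|^{1/2-\vartheta}$ can be absorbed in $C$. In particular, since $R_n[w](0)=\tau_n^-(0)=0$,
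\begin{equation}\label{pointwise}
|R_n[w]|\le C\|w\|_n\Lambda_n^{-\eta}(\tau_n^-)^\vartheta\tau_n^+,\qquad \|\Gamma_0[w]\|_{C^\vartheta([0,T])}\le C .
\end{equation}

\subsection{Optimality conditions}

The series $\Gamma[\lambda^s]$ may diverge at times near which only lower exponents are used. For this reason we first derive the minimum principle at the following times.

\begin{definition}
Let $\kappa>0$. A time $t$ is $(\kappa,s_*)$-regular for $\nu$ if $\int_I\nu_r([s_*,\infty))\,dr\ge\kappa|I|$ for every interval $I\subset[0,T]$ containing $t$.
\end{definition}

By Lebesgue's differentiation theorem, almost every $t$ with $\nu_t([s_*,\infty))>0$ is $(\kappa,s_*)$-regular for some $\kappa$. At such a time, for $\lambda\ge1$,
\begin{equation}\label{regular}
\tau^\pm(\lambda,t)\le\kappa^{-1}\lambda^{-s_*},\qquad \int_t^TE_\lambda(t,r)\,dr\le\kappa^{-1}\lambda^{-s_*} .
\end{equation}

\begin{lemma}\label{lem:pmp}
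Let $\nu$ be a relaxed minimizer and let $s_*\le s^*\le s_*+\eta/2$. Let $\cT$ be a measurable set of $(\kappa,s_*)$-regular times at which $\nu_t$ is carried by $S^*:=S\cap[a,s^*]$. Then the series $\Gamma[\lambda^s](t)$ converges uniformly on $S^*\times\cT$, and for almost every $t\in\cT$ each point of $\supp\nu_t$ minimizes $H_t$ over $S^*$.
\end{lemma}

\begin{proof}
Take $\bar s\in S^*$ and a measurable $F\subset\cT$. Let $\tilde\nu_t=\delta_{\bar s}$ on $F$ and $\tilde\nu_t=\nu_t$ elsewhere. For $0\le\varepsilon\le1/2$, the times in $\cT$ are $(\kappa/2,s_*)$-regular for $\nu^\varepsilon$. By \eqref{zj} and \eqref{regular}, the corresponding states satisfy $\lambda_j^s|y_jp_j|\le C\lambda_j^\eta z_j^2$ on $S^*\times\cT$. This gives the uniform convergence and allows us to let $N\to\infty$ in \eqref{derivative}. By minimality,
\[
\int_F\Big(H_t(\bar s)-\int H_t\,d\nu_t\Big)dt\ge0 .
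\]
The claim follows, since $F$ is arbitrary, $S^*$ is separable and $H_t$ is continuous on $S^*$.
\end{proof}

\section{Existence of optimal controls}\label{sec:exist}

\begin{theorem}\label{thm:exist}
Let Assumptions \ref{ass:noise} and \ref{ass:data} hold, and suppose that at most one point of $S$ is smaller than $2\gamma$. Then almost surely, for every continuous $\Phi$, every relaxed minimizer is ordinary. In particular (IP) has a solution, and every minimizing sequence has a subsequence which converges in $L^2(0,T)$ to a solution.
\end{theorem}

\begin{proof}
We fix a realisation for which Lemma \ref{lem:key} holds, and for which Lemma \ref{lem:BC} holds with $B=B_k$, $X(t,h)=X_{[t,t+h]}$ and both $f=0$ and $f=g_k/\sqrt{\mu_k}$. Suppose that $\nu$ is a relaxed minimizer and that $\nu_t$ is not a Dirac mass on a set of positive measure.

At such a time, $\bar s:=\max\supp\nu_t$ is at least $2\gamma$. If $\bar s=2\gamma$, then $\supp\nu_t=\{a,2\gamma\}$ and we take $s_*=s^*=2\gamma$. If $\bar s>2\gamma$, we take rationals $s_*<\bar s<s^*$ close to $\bar s$. In both cases $\nu_t([s_*,\infty))>0$, $s_*\le b$, and
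\begin{equation}\label{choice}
s^*-s_*\le\eta/2,\qquad \gamma+s^*\le\tfrac32s_* .
\end{equation}
Only countably many pairs occur. Hence we can fix $s_*$, $s^*$, $\kappa$, numbers $q_1<q_2$ and a set $\cT$ of positive measure such that, at every $t\in\cT$, the hypotheses and the conclusion of Lemma \ref{lem:pmp} hold, and $\supp\nu_t$ meets both $(0,q_1]$ and $[q_2,\infty)$.

Let $t<t'$ be in $\cT$ and let $s\in S^*$. As in \eqref{product},
\[
\Delta(\tau^-\tau^+)(\lambda,\cdot)=\tau^+(\lambda,t')\int_t^{t'}E_\lambda(r,t')^2dr-\tau^-(\lambda,t)\int_t^{t'}E_\lambda(t,r)^2dr .
\]
By \eqref{regular}, its modulus is at most $C\lambda^{-s_*}(h\wedge\lambda^{-s_*})$ for $\lambda\ge1$. The second inequality in \eqref{choice} then gives
\[
\sum_n|\Delta M_n[\lambda^s]|\le C\sum_n\Lambda_n^{s_*/2}\big(h\wedge\Lambda_n^{-s_*}\big)\le C\sqrt h .
\]
This is the estimate that requires the threshold. Next we use \eqref{keyR} with $K=[t,t']$ and the bound $h\wedge\tau_n^+(t)\le C\sqrt h\,\Lambda_n^{-s_*/2}$. By \eqref{theta} and \eqref{choice},
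\[
|\Delta R_n[\lambda^s]|\le CX_{[t,t']}\sqrt h\,\Lambda_n^{s^*-s_*-\eta+s_*(1/2-\vartheta)}\le CX_{[t,t']}\sqrt h\,\Lambda_n^{-\eta/4}.
\]
Together with \eqref{decomp} and \eqref{keyrho}, these bounds show that
\begin{equation}\label{onemode}
\big|\Delta\Gamma[\lambda^s]-\lambda_k^s\sqrt{\mu_k}\,p_k(t')\Delta B_k\big|\le CX_{[t,t']}\sqrt h\qquad\text{for all }s\in S^* .
\end{equation}

Now take $s\in\supp\nu_t$ and $s'\in\supp\nu_{t'}$. Adding the inequalities $H_t(s)\le H_t(s')$ and $H_{t'}(s')\le H_{t'}(s)$ eliminates the penalty and gives $\Delta\Gamma[\lambda^{s'}]\ge\Delta\Gamma[\lambda^s]$. By \eqref{onemode},
\[
(\lambda_k^{s'}-\lambda_k^s)\sqrt{\mu_k}\,p_k(t')\Delta B_k\ge-CX_{[t,t']}\sqrt h .
\]
We may choose $s\le q_1$ and $s'\ge q_2$, or $s'\le q_1$ and $s\ge q_2$. The first factor has opposite signs in the two cases, and its modulus is at least $|\lambda_k^{q_2}-\lambda_k^{q_1}|>0$. Consequently
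\[
|p_k(t')\Delta B_k|\le CX_{[t,t']}\sqrt h\qquad\text{for all }t<t'\text{ in }\cT .
\]

By Lemma \ref{lem:BC} with $f=0$, the set $\cT\cap\{|p_k|\ge\varepsilon\}$ is null for every $\varepsilon>0$. So the Lipschitz function $p_k$ vanishes almost everywhere on $\cT$, and therefore so does $p_k'$. By \eqref{adjoint}, $y_k=g_k$ almost everywhere on $\cT$. But $y_k-\sqrt{\mu_k}B_k$ is Lipschitz. Hence $B_k-g_k/\sqrt{\mu_k}$ is Lipschitz on a set of positive measure, which contradicts Lemma \ref{lem:BC}.

Thus every relaxed minimizer is ordinary. By Proposition \ref{prop:relax}, a minimizing sequence $s_m$ has a subsequence along which $\delta_{s_m(t)}$ converges to a minimizer $\delta_{s(t)}$. Then $s_m\to s$ weakly in $L^2(0,T)$ and $\int s_m^2\to\int s^2$, so the convergence is strong.
\end{proof}

\section{Nonexistence of optimal controls}\label{sec:nonexist}

In this section $a<b<2\gamma$ and Assumption \ref{ass:lower} holds. Thus $0<\sigma<\vartheta<1/2$. We work on the event of Lemma \ref{lem:key} and always apply that lemma with $K=[0,T]$. We set
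\[
h_n:=\Lambda_n^{-b},\qquad\text{so that}\qquad \sum_{j\in\cB_n}\mu_j\asymp\Lambda_n^\gamma=h_n^{\sigma-1}.
\]
For $w=\lambda^s$ and $w=\lambda^{s'}-\lambda^s$ we have
\begin{equation}\label{Mupper}
\|w\|_n\le Ch_n^{-1},\qquad M_n[w]\le Ch_n^{\sigma-2}\tau_n^-\tau_n^+ .
\end{equation}
We also write $M[w]=\sum_{n\ge1}M_n[w]$ and $M_{-1}[w]=M_0[w]=0$.

\subsection{Optimality conditions below the threshold}

The first step is to show that the mean terms dominate the fluctuations, whatever the control.

\begin{lemma}\label{lem:positive}
For every weight $w$ and every relaxed control,
\begin{equation}\label{relative}
|R_n[w](t)|\le Ch_n^{\vartheta-\sigma}\big(1+M_{n-2}[w](t)\big),
\end{equation}
and the term $1$ can be omitted if $n\ge3$ and $t\ge h_n$. The limit $\Gamma[w](t)$ exists in $(-\infty,+\infty]$ and is lower semicontinuous in $t$. It is finite if and only if $M[w](t)$ is finite. Moreover $\Gamma^N[w]\ge-C$ for all $N$. The constants may depend on $w$, but they are uniform over the weights $\lambda^s\log^2\lambda$.
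\end{lemma}

\begin{proof}
Insert $(\tau_n^-)^\vartheta\le h_n^{\vartheta-1}(h_n+\tau_n^-)$ in \eqref{pointwise}. This gives
\[
|R_n[w]|\le Ch_n^{\vartheta-\sigma}\,\|w\|_n\Lambda_n^{\gamma-\eta}\,\big(h_n\tau_n^++\tau_n^-\tau_n^+\big).
\]
We have $\|w\|_n\Lambda_n^\gamma h_n\tau_n^+\le Cn^2\Lambda_n^{\gamma-a}\le C$. For $n\ge3$ and $j\in\cB_{n-2}$ we have $w(\lambda_j)\ge c\|w\|_n$, whence
\begin{equation}\label{Mlower}
M_{n-2}[w]\ge c\|w\|_n\Lambda_n^\gamma\,\tau_n^-\tau_n^+ .
\end{equation}
This proves \eqref{relative}, the cases $n=1,2$ being trivial. If $t\ge h_n$, then $\tau_n^-(t)\ge e^{-2}h_n$, so the term $h_n\tau_n^+$ can be absorbed.

Each $M_n[w]$ is bounded uniformly in the control. Therefore \eqref{relative} implies that $M_{n-2}+R_n\ge\frac12M_{n-2}-Ch_n^{\vartheta-\sigma}$ for all $n$, where we drop $w$ from the notation. Since
\[
\sum_{n=1}^N(M_n+R_n)=\sum_{n=1}^N(M_{n-2}+R_n)+M_{N-1}+M_N,
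\]
we deduce from \eqref{decomp} that
\begin{equation}\label{regroup}
\Gamma=\Gamma_0+\sum_{n\ge1}(M_{n-2}+R_n),\qquad
\Gamma^N\ge\Gamma_0+\sum_{n=1}^{N_0}(M_{n-2}+R_n)-o(1)\quad\text{for }N\ge N_0 .
\end{equation}
Here $o(1)\to0$ as $N_0\to\infty$, uniformly in $N$, time and control. The terms of the series are continuous in $t$ and are bounded below by a summable sequence of constants. All remaining claims follow.
\end{proof}

\emph{From here until the end of the proof of Theorem \ref{thm:mix}, the set $S$ is finite.} We denote by $b'$ its second largest element, by $\nu$ a relaxed minimizer, and we put
\[
u(t):=\nu_t(\{b\}).
\]

\begin{proposition}\label{prop:pmp}
For almost every $t$ we have $M[\lambda^b](t)<\infty$, and each point of $\supp\nu_t$ minimizes $H_t$ over $S$.
\end{proposition}

\begin{proof}
Let $s<s'$ be in $S$, let $w=\lambda^{s'}-\lambda^s$, and let $F\subset[0,T]$ be measurable. Put $v(t)=\nu_t(\{s\})1_F(t)$ and $\tilde\nu=\nu+v(\delta_{s'}-\delta_s)$. We average \eqref{derivative} over $[0,\varepsilon]$ and use the inequality in \eqref{regroup}. Then we let $N\to\infty$, $\varepsilon\to0$ and $N_0\to\infty$, in this order. Minimality and Fatou's lemma give
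\[
\int_0^Tv\,\Gamma[w]\,dt\le\big(\Phi(s')-\Phi(s)\big)\int_0^Tv\,dt .
\]
Hence
\begin{equation}\label{upward}
\Gamma[\lambda^{s'}-\lambda^s](t)\le\Phi(s')-\Phi(s)\qquad\text{for almost every $t$ with }s\in\supp\nu_t .
\end{equation}
Almost every $t$ is $(\kappa,\bar s)$-regular for some $\kappa$, where $\bar s=\max\supp\nu_t$. If $\bar s=b$, then $M[\lambda^b](t)$ is finite by \eqref{regular} and \eqref{Mupper}. If $\bar s<b$, it is finite by \eqref{upward} and Lemma \ref{lem:positive}, because $\lambda^b-\lambda^{\bar s}\asymp\lambda^b$ for $\lambda\ge A$. So $H_t$ is finite on $S$. Lemma \ref{lem:pmp} with $s_*=s^*=\bar s$ gives minimality among the exponents up to $\bar s$, and \eqref{upward} gives $H_t(\bar s)\le H_t(s')$ for the larger ones.
\end{proof}

\subsection{H\"older continuity of the optimal mixture}

Let $u_r(t)$ be the mean of $u$ over $[t-r/2,t+r/2]$. The next lemma says that if the exponent $b$ has positive density at all scales above $r$, then $u_r$ is nearly constant. The competitor in its proof is built from two opposite local translations, whose first order effects cancel. We borrow this device from the study of nonlocal minimal surfaces \cite{savin}.

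\begin{lemma}\label{lem:flat}
There is $\varepsilon>0$ with the following property. For each $\kappa\in(0,1)$ there are $C$ and $r_0>0$ such that, if $t_0\in[\kappa,T-\kappa]$, $0<r\le r_0$, and
\begin{equation}\label{density}
\int_Iu\ge\kappa|I|\quad\text{for every interval $I\subset[0,T]$ with an endpoint at $t_0$ and $|I|\ge2r$},
\end{equation}
then the oscillation of $u_r$ on $[t_0-2r,t_0+2r]$ is at most $Cr^\varepsilon$.
\end{lemma}

\begin{proof}
Put $\delta=(\vartheta-\sigma)/3$ and $\ell=r^{1-\delta}$, and let $V=[t_0-\ell,t_0+\ell]$ and $V'=[t_0-2\ell,t_0+2\ell]$. Define $N$ by $h_{N+1}<\ell\le h_N$. Constants may depend on $\kappa$, and $r_0$ is taken small whenever necessary.

\emph{Step 1: a regular time in $V$.} If an interval $I$ meets $V$ and $|I|\ge4\ell/\kappa$, then \eqref{density}, applied to the two parts into which $t_0$ divides $I\cup V$, gives $\int_Iu\ge\kappa|I|-2\ell\ge\kappa|I|/2$.

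Let $\kappa'=\kappa^2/20$, and let $\mathcal U$ be the union of the open intervals $I$ which meet $V$ and satisfy $|I|<4\ell/\kappa$ and $\int_Iu<\kappa'|I|$. Any compact subset of $\mathcal U$ is covered by finitely many of them with overlap at most two. Since $|\mathcal U|\le10\ell/\kappa$, we get $\int_{\mathcal U}u\le\kappa\ell$, whereas $\int_Vu\ge2\kappa\ell$. So we can choose $t_1\in V\setminus\mathcal U$ at which $u(t_1)>0$ and Proposition \ref{prop:pmp} holds. This time is $(\kappa',b)$-regular.

An interval $I$ with an endpoint in $V'$ is within distance $3\ell$ of $t_1$, so $\int_Iu\ge\kappa'|I|-3\ell$. It follows that
\begin{equation}\label{crude}
\tau_n^\pm(t_1)\le Ch_n,\qquad \tau_n^\pm\le C(h_n+\ell)\quad\text{on }V' .
\end{equation}

\emph{Step 2: the blocks $n\le N$.} Let $w$ be $\lambda^s$ or $\lambda^b-\lambda^s$, with $s\in S$. For $1\le n\le N$ we have $\tau_n^\pm\le Ch_n$ on $V'$. By \eqref{Mupper}, \eqref{tauode} and \eqref{keyR},
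\[
\sup_{V'}M_n[w]\le Ch_n^\sigma,\qquad \osc_{V'}M_n[w]\le Ch_n^{\sigma-1}\ell,\qquad \osc_{V'}R_n[w]\le C\Lambda_n^{-\eta}\ell^\vartheta .
\]
Summing, and using \eqref{pointwise},
\begin{equation}\label{slow}
\osc_{V'}\sum_{n\le N}M_n[w]\le C\ell^\sigma,\qquad
\osc_{V'}\Big(\Gamma_0[w]+\sum_{n\le N}R_n[w]\Big)\le C\ell^\vartheta .
\end{equation}

\emph{Step 3: the blocks $n>N$.} Let $t\in V'$ be a time at which $u(t)<1$ and Proposition \ref{prop:pmp} holds. Choose $s<b$ in $\supp\nu_t$ and let $w=\lambda^b-\lambda^s$. Then
\[
\Gamma[w](t)\le\Phi(b)-\Phi(s)\le\Gamma[w](t_1).
\]
At $t_1$ we have $M_n[w]+|R_n[w]|\le Ch_n^\sigma$ for all $n$. With \eqref{slow} this gives
\[
\sum_{n>N}\big(M_n[w]+R_n[w]\big)(t)\le C\ell^\sigma .
\]
On the other hand, \eqref{relative} without the term $1$, together with Step 2, gives
\[
\sum_{n>N}|R_n[w](t)|\le C\ell^{\vartheta-\sigma}\Big(\ell^\sigma+\sum_{n>N}M_n[w](t)\Big).
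\]
The last series is finite, so for small $r_0$ we can absorb it and obtain
\begin{equation}\label{fastM}
\sum_{n\ge N-1}M_n[\lambda^b](t)\le C\ell^\sigma .
\end{equation}
Put $\ell_n=\ell^{\sigma/2}h_n^{1-\sigma/2}$, so that $h_n\le\ell_n\le\ell$ for $n>N$. By \eqref{Mlower},
\begin{equation}\label{noholes}
\tau_n^-\tau_n^+\le C\ell_n^2\qquad\text{almost everywhere on }V'\cap\{u<1\},\text{ for all }n>N .
\end{equation}

We claim that, for a large constant $C_1$, every interval $I\subset V'$ of length $C_1\ell_n$ satisfies $\int_I\psi_{\Lambda_{n-1}}\ge1$. If $u=1$ almost everywhere on the middle third of $I$, the integral is at least $A^{-b}C_1/3$. Otherwise \eqref{noholes} holds at some point of the middle third. If the integral were less than $1$, we would have $\tau_n^\pm\ge e^{-2}C_1\ell_n/3$ at that point, which is impossible for large $C_1$.

By the claim, $E_{\Lambda_{n-1}}(t,t+x)^2\le e^2e^{-2x/(C_1\ell_n)}$ for $t\in V$ and $0\le x\le\ell$. Using \eqref{crude} at $t+\ell$, and arguing in the same way backward in time, we find
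\begin{equation}\label{fasttau}
\tau_n^\pm\le C\ell_n+C\ell e^{-2\ell/(C_1\ell_n)}\le C\ell_n\qquad\text{on }V,\text{ for }n>N .
\end{equation}
Hence $M_{n-2}[\lambda^s]\le C\ell^\sigma$ on $V$ for all $n>N$ and $s\in S$. By \eqref{relative} without the term $1$, we get $\sum_{n>N}|R_n[\lambda^s]|\le C\ell^\vartheta$ on $V$. In view of \eqref{slow}, there are real numbers $c_s$ such that
\begin{equation}\label{meanfield}
\big|H_t(s)+M[\lambda^s](t)-c_s\big|\le C\ell^\vartheta\qquad\text{for almost every $t\in V$ and all }s\in S .
\end{equation}

For $j\in\cB_n$ put $\theta_j=\ell$ if $1\le n\le N$, and $\theta_j=\ell_n$ if $n>N$. In the first case $|\partial_t\tau^\pm(\lambda_j,\cdot)|\le C$ on $V$ by \eqref{tauode}, and in the second case we have \eqref{fasttau}. Thus
\begin{equation}\label{thetaj}
\osc_V\tau^\pm(\lambda_j,\cdot)\le C\theta_j,\qquad
\iint_{V\times V}E_{\lambda_j}^2\le C\ell\theta_j,\qquad
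\sum_{j\notin\cB_0}\mu_j\theta_j\le C\ell^\sigma .
\end{equation}
Here and below double integrals are taken over ordered pairs $t<t'$. The last bound holds because $\sum_{n\le N}h_n^{\sigma-1}\ell+\sum_{n>N}\ell^{\sigma/2}h_n^{\sigma/2}\le C\ell^\sigma$.

We also note that $M[\lambda^b]$ is integrable on $V$. On $V\cap\{u<1\}$ it is essentially bounded, by \eqref{fastM}. On $\{u=1\}$ we have $\psi_\lambda=\lambda^b$, and \eqref{tauode} gives $\int_0^T\psi_\lambda\tau^-\tau^+\le T\lambda^{-a}$ for $\lambda\ge1$, while $\sum_j\mu_j\lambda_j^{-a}<\infty$.

\emph{Step 4: the competitor.} Let $\chi$ be a smooth function with values in $[0,1]$, supported in the interior of $V$ and equal to $1$ on the middle half of $V$, with $|\chi'|\le C/\ell$ and $|\chi''|\le C/\ell^2$. The maps $\phi_\pm(t)=t\pm r\chi(t)/2$ are diffeomorphisms of $[0,T]$. Since $\phi_+'+\phi_-'=2$,
\[
\tilde\nu_t:=\tfrac12\big(\phi_+'(t)\,\nu_{\phi_+(t)}+\phi_-'(t)\,\nu_{\phi_-(t)}\big)
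\]
is a relaxed control. It agrees with $\nu$ outside $V$, and $\int_V(\tilde\nu_t-\nu_t)\,dt=0$. By Proposition \ref{prop:pmp}, $\int H_t\,d(\tilde\nu_t-\nu_t)\ge0$ almost everywhere. We integrate this over $V$ and use \eqref{meanfield}. The numbers $c_s$ drop out, and we are left with
\begin{equation}\label{VI}
\int_V\int_SM[\lambda^s](t)\,(\tilde\nu_t-\nu_t)(ds)\,dt\le C\ell^{1+\vartheta}.
\end{equation}

Fix $j\notin\cB_0$, omit the index $\lambda_j$, and mark the quantities belonging to $\tilde\nu$ with a tilde. By convexity of the exponential, $E^2-\tilde E^2\le2E^2(\tilde\Psi-\Psi)$. Hence
\begin{equation}\label{convex}
\iint(E^2-\tilde E^2)\le2\int_V(\tilde\psi-\psi)\,\tau^-\tau^+\,dt .
\end{equation}
After multiplication by $\mu_j$ and summation over $j$, the right-hand side becomes the left-hand side of \eqref{VI}.

Let $E_\pm(t,t')=E(\phi_\pm(t),\phi_\pm(t'))$. Then $\tilde E^2=E_+E_-$, so
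\begin{equation}\label{square}
(E_+-E_-)^2=\big(E_+^2+E_-^2-2E^2\big)+2\big(E^2-\tilde E^2\big).
\end{equation}
Write $(\phi_\pm^{-1})'=1+\xi_\pm$. The functions $\xi_\pm$ are supported in $V$, have integral zero, and satisfy $\xi_\pm=\mp r\chi'/2+O(r^2/\ell^2)$. A change of variables and \eqref{thetaj} give
\[
\iint\big(E_+^2+E_-^2-2E^2\big)=\int_V(\xi_++\xi_-)(\tau^-+\tau^+)\,dt+\sum_\pm\iint E^2\,\xi_\pm(t)\xi_\pm(t')\le C\frac{r^2}\ell\,\theta_j .
\]
Combining this with \eqref{thetaj}--\eqref{square}, we arrive at
\begin{equation}\label{energy}
\sum_{j\notin\cB_0}\mu_j\iint(E_+-E_-)^2\le C\big(r^2\ell^{\sigma-1}+\ell^{1+\vartheta}\big).
\end{equation}

\emph{Step 5: conclusion.} Choose $n$ with $h_{n+1}<r\le h_n$. Then $\lambda_j^br\asymp1$ for $j\in\cB_n$, and $\sum_{\cB_n}\mu_j\ge cr^{\sigma-1}$. On $V_0=[t_0-2r,t_0+2r]$ we have $\chi=1$. For $j\in\cB_n$ and $t<t'$ in $V_0$, the numbers $\log E_\pm(t,t')$ are bounded, and
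\[
\log\frac{E_-}{E_+}(t,t')=\Psi\big(t'-\tfrac r2,t'+\tfrac r2\big)-\Psi\big(t-\tfrac r2,t+\tfrac r2\big)=\lambda_j^br\,\big(u_r(t')-u_r(t)\big)+O(r^{1-b'/b}).
\]
Keeping only the block $\cB_n$ in \eqref{energy}, we obtain
\[
\frac1{r^2}\iint_{V_0\times V_0}|u_r(t')-u_r(t)|^2\le C\Big((r/\ell)^{1-\sigma}+\ell^{1+\vartheta}r^{-1-\sigma}+r^{2(1-b'/b)}\Big).
\]
The first two terms on the right are at most $r^{\delta/2}$ and $r^\delta$. Since $u_r$ takes values in $[0,1]$ and is Lipschitz with constant $1/r$, the left-hand side is at least $c(\osc_{V_0}u_r)^4$. The lemma follows with $4\varepsilon=\min\{\delta/2,\,2(1-b'/b)\}$.
\end{proof}

Let $\cO$ be the set of times in $(0,T)$ which are $(\kappa,b)$-regular for some $\kappa>0$. By Lebesgue's differentiation theorem, $u=0$ almost everywhere outside $\cO$.

\begin{proposition}\label{prop:holder}
The set $\cO$ is open. After modification on a null set, $u$ is positive and locally H\"older continuous on $\cO$.
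\end{proposition}

\begin{proof}
Let $t_*\in\cO$ be $(\kappa,b)$-regular, with $\kappa<1$ so small that $t_*\in[\kappa,T-\kappa]$. Take $C$ and $r_0\le1$ from Lemma \ref{lem:flat} for the parameter $\kappa/8$. Put $r_i=2^{-i}r_0$, and decrease $r_0$ so that $C\sum_ir_i^\varepsilon\le\kappa/4$.

Let $|t_0-t_*|\le\kappa r_0/4$. An interval $I$ with an endpoint at $t_0$ and $|I|\ge r_0$ satisfies $\int_Iu\ge\kappa|I|-|t_0-t_*|\ge\kappa|I|/2$. Let $U_i^\pm(t_0)$ be the mean of $u$ between $t_0$ and $t_0\pm r_i$. In particular $U_0^\pm\ge\kappa/2$.

Suppose that $U_0^\pm,\dots,U_i^\pm\ge\kappa/4$. Then \eqref{density} holds with $\kappa/8$ and $r=r_{i+1}$. Moreover $U_i^\pm$ is the average of $U_{i+1}^\pm=u_r(t_0\pm r/2)$ and $u_r(t_0\pm3r/2)$. Lemma \ref{lem:flat} therefore gives
\[
|U_{i+1}^\pm-U_i^\pm|\le Cr_{i+1}^\varepsilon .
\]
By induction, this bound and $U_i^\pm\ge\kappa/4$ hold for all $i$. So $t_0\in\cO$.

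Near $t_*$, the functions $U_i^+$ converge uniformly to a function which is at least $\kappa/4$ and equals $u$ almost everywhere. As $U_i^+$ is Lipschitz with constant $1/r_i$, this representative satisfies $|u(t)-u(t')|\le Cr_i^\varepsilon+|t-t'|/r_i$ for all $i$. Hence it is H\"older continuous with exponent $\varepsilon/(1+\varepsilon)$.
\end{proof}

\subsection{Absence of switching}

It remains to exclude a jump from $u=1$ into a region where the exponent $b$ has density zero. This is reminiscent of the separation of phases in the two-phase fractional obstacle problem \cite{ALP}, although we do not use that result.

\begin{proposition}\label{prop:jump}
If $u\equiv1$ on a connected component $(t_-,t_+)$ of $\cO$, then $(t_-,t_+)=(0,T)$.
\end{proposition}

\begin{proof}
Suppose that $t_+<T$. Since $t_+\notin\cO$,
\begin{equation}\label{liminf}
\liminf_{x\downarrow0}\frac1x\int_{t_+}^{t_++x}u=0 .
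\end{equation}
Hence there is $s<b$ such that $\{t:s\in\supp\nu_t\}$ has positive measure in every neighborhood of $t_+$. Let $w=\lambda^b-\lambda^s$. By Proposition \ref{prop:pmp} and lower semicontinuity,
\begin{equation}\label{order}
\Gamma[w](t_+)\le\Phi(b)-\Phi(s)\le\Gamma[w](t)<\infty\qquad\text{for almost every }t\in(t_-,t_+).
\end{equation}

Put $x_n=\tau_n^+(t_+)/h_n$. We claim that this sequence is unbounded. Given $L\ge1$, use \eqref{liminf} to find an arbitrarily small $x$ with $\int_{t_+}^{t_++x}u\le x/(2L)$, and choose $n$ with $Lh_n\le x<Lh_{n-1}$. Then
\[
\Psi_{\Lambda_{n-1}}(t_+,t_++x)\le\tfrac12+L\Lambda_{n-1}^{b'-b}\le1
\]
if $x$ is small enough, so $x_n\ge e^{-2}L$.

In the rest of the proof constants may depend on $t_\pm$. Let $\lambda\ge1$ and $t\in[(t_-+t_+)/2,t_+]$. We have $\psi_\lambda=\lambda^b$ on $(t_-,t_+)$ and $\psi_\lambda\le\lambda^b$ everywhere. Therefore
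\begin{equation}\label{explicit}
\begin{gathered}
\tau^-(\lambda,t)\le\frac1{2\lambda^b}+Ce^{-c\lambda^b},\qquad
\tau^+(\lambda,t_+)\ge\frac1{2\lambda^b}-Ce^{-c\lambda^b},\\
\tau^+(\lambda,t)-\frac1{2\lambda^b}=e^{-2\lambda^b(t_+-t)}\Big(\tau^+(\lambda,t_+)-\frac1{2\lambda^b}\Big).
\end{gathered}
\end{equation}
For large $n$, choose $h\in[h_n,2h_n]$ such that \eqref{order} holds at $t=t_+-h$, and take increments from $t$ to $t'=t_+$. Integrating the last identity in \eqref{tauode}, we obtain
\[
\Delta(\tau^-\tau^+)(\lambda,\cdot)\ge\frac{1-e^{-2\lambda^bh}}{4\lambda^{2b}}\big(2\lambda^b\tau^+(\lambda,t_+)-1\big)_+-Che^{-c\lambda^b}.
\]
If $x_n\ge A^{2b}$ and $j\in\cB_{n-2}$, then $2\lambda_j^b\tau^+(\lambda_j,t_+)-1\ge A^{-2b}x_n$. We keep the positive term for this block only, and find
\[
\Delta M[w]\ge c\,x_nh_n^\sigma-Ch_n\qquad\text{whenever }x_n\ge A^{2b}.
\]
By \eqref{explicit}, for every $m\ge1$ we have $\tau_m^-\le Ch_m$ and $\tau_m^+\le Ch_m(1+x_m)$ at both $t$ and $t'$. So \eqref{keyR} gives
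\begin{equation}\label{jumpR}
|\Delta R_m[w]|\le C\Lambda_m^{-\eta}(1+x_m)(h\wedge h_m)^\vartheta .
\end{equation}
Also $|\Delta\Gamma_0[w]|\le Ch^\vartheta$, and $\Delta\Gamma[w]\le0$ by \eqref{order}.

Define $v_n=x_nh_n^{\sigma-\vartheta}$ if $x_n\ge A^{2b}$, and $v_n=0$ otherwise. Since $\sigma<\vartheta$, we have $1+x_m\le C+v_m$. With $q_{m,n}=\min\{1,h_m/h_n\}^\vartheta$, the preceding estimates yield, for all large $n$,
\begin{equation}\label{recursion}
v_n\le C+C\sum_{m\ge1}\Lambda_m^{-\eta}\,v_m\,q_{m,n}.
\end{equation}
The number $v_n^*=\sup_mv_mq_{m,n}$ is finite, because $v_mh_m^\vartheta\le\Lambda_m^\gamma\tau_m^+(t_+)\le C\Lambda_m^{\gamma-a}$. Moving finitely many terms of the series in \eqref{recursion} into the constant, we get $v_n\le C+\frac12v_n^*$ for all $n$. Since $q_{l,m}q_{m,n}\le q_{l,n}$, it follows that
\[
v_n^*\le\sup_m\big(C+\tfrac12v_m^*\big)q_{m,n}\le C+\tfrac12v_n^* .
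\]
Thus $v_n$ is bounded, and so is $x_n$. This is a contradiction, and hence $t_+=T$.

If $t_->0$, we repeat the argument with time reflected: we put $x_n=\tau_n^-(t_-)/h_n$ and compare the times $t_-$ and $t_-+h$. The computation of the mean term is symmetric under the exchange of $\tau^-$ and $\tau^+$. For the fluctuation we now have $\tau_m^+\le Ch_m$ and $\tau_m^-\le Ch_m(1+x_m)$ at both times, and \eqref{keyR} again gives \eqref{jumpR}. Hence $t_-=0$.
\end{proof}

\begin{theorem}\label{thm:mix}
Let Assumptions \ref{ass:noise}, \ref{ass:data} and \ref{ass:lower} hold, and let $S\subset(\gamma,2\gamma)$ be finite with at least two points.

\textbf{(i)} Almost surely, for every $\Phi$, every relaxed minimizer $\nu$ satisfies one of the following. Either $\nu_t=\delta_s$ almost everywhere, for one fixed $s\in S$; or there are $s\in S$ and an open interval on which $t\mapsto\nu_t(\{s\})$ agrees almost everywhere with a H\"older continuous function with values in $(0,1)$. In particular every solution of (IP) is constant.

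\textbf{(ii)} Suppose that $\Phi(a)<\Phi(s)$ for all $s\in S\setminus\{a\}$. Then (IP) has no solution on an event of positive probability. If $b\ge2a-\gamma$, it almost surely has no solution.
\end{theorem}

\begin{proof}
(i) A relaxed minimizer remains one if $S$ is replaced by the set of exponents which it charges on a set of times of positive measure. As $S$ has finitely many subsets, this adds only finitely many exceptional events. If one exponent is left, we are in the first case. Otherwise $\cO$ is not empty, and $u$ is not equal to $1$ almost everywhere on $(0,T)$. By Propositions \ref{prop:holder} and \ref{prop:jump}, on any component of $\cO$ the function $u$ is positive, locally H\"older continuous and not identically $1$. This gives the second case.

(ii) By (i), only constant controls have to be excluded. Suppose that a constant $s>a$ is optimal. Every time is $(1,s)$-regular, so Lemma \ref{lem:pmp} gives
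\[
\Gamma[\lambda^s-\lambda^a]\ge\Phi(s)-\Phi(a)>0\qquad\text{almost everywhere}.
\]
By the same lemma the left-hand side is continuous on $[0,T]$, and it vanishes at $T$. This is a contradiction.

Now consider the constant control $a$, and let $w=\lambda^b-\lambda^a$. If this control is optimal, then \eqref{upward} and lower semicontinuity imply
\begin{equation}\label{necessary}
\Gamma[w](T/2)\le\Phi(b)-\Phi(a).
\end{equation}
For this control $\tau^\pm(\lambda,T/2)\asymp\lambda^{-a}$, so $M_n[w](T/2)\asymp\Lambda_n^{\gamma+b-2a}$. If $b\ge2a-\gamma$, Lemma \ref{lem:positive} shows that $\Gamma[w](T/2)=+\infty$ almost surely.

In general, choose $j$ with $\mu_j>0$ and $\lambda_j>1$. The Gaussian vector $(y_j,p_j)(T/2)$ is nondegenerate, since its second component, unlike the first, depends on the increments of $B_j$ after $T/2$. So the term $w(\lambda_j)(y_jp_j)(T/2)$ exceeds any given number with positive probability. It is independent of the sum of the other terms of $\Gamma[w](T/2)$, and that sum is almost surely larger than $-\infty$. Hence \eqref{necessary} fails with positive probability.
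\end{proof}

Admitting all the intermediate exponents does not remove the obstruction.

\begin{theorem}\label{thm:interval}
Let Assumptions \ref{ass:noise}, \ref{ass:data} and \ref{ass:lower} hold, let $S=[a,b]$ with $\gamma<a<b<2\gamma$, and let
\[
\Phi(s)=s-a+L(s-a)(b-s).
\]
For all sufficiently large $L$, (IP) has no solution on an event of positive probability. If $b\ge2a-\gamma$, the probability of this event tends to $1$ as $L\to\infty$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:positive} there is a finite random variable $C_*$, not depending on $L$, such that
\[
\partial_s^2\Gamma^N[\lambda^s]=\Gamma^N[\lambda^s\log^2\lambda]\ge-C_*
\]
for all $N$, all $s\in[a,b]$, all times and all controls. On the event $\{C_*\le2L-2\}$, the function $s\mapsto\Phi(s)-\Gamma^N[\lambda^s](t)-(s-a)(b-s)$ is therefore concave.

Given an ordinary control $s(\cdot)$, let $\tilde\nu_t$ be the probability measure on $\{a,b\}$ with mean $s(t)$. Integrating \eqref{derivative} over $\varepsilon\in[0,1]$ and letting $N\to\infty$, we get on this event
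\[
\cJ(\tilde\nu)\le\cJ(s)-\int_0^T(s(t)-a)(b-s(t))\,dt .
\]
A solution of (IP) is a relaxed minimizer, so it takes only the values $a$ and $b$. It then solves (IP) for the set $\{a,b\}$, with the penalty values $0$ and $b-a$. That problem does not depend on $L$, and Theorem \ref{thm:mix}(ii) applies to it. The result follows, since $\mathbb P(C_*\le2L-2)\to1$ as $L\to\infty$.
\end{proof}

\appendix

\section{An auxiliary result on Brownian increments}

The following lemma is a variant of the approximate nondifferentiability of Brownian paths \cite{GH}, and of their true roughness in the sense of \cite{FS}. We need a form which allows a random factor depending on the scale. It is this form that covers the critical exponent in Theorem \ref{thm:exist}.

\begin{lemma}\label{lem:BC}
Let $B$ be a Brownian motion and let $f$ be a deterministic Borel function on $[0,T]$. Let $X(t,h)\ge1$, for $0\le t<t+h\le T$, be a measurable random field which is independent of $B$ and satisfies $\sup\E X(t,h)<\infty$. Then almost surely, for every $L>0$ and every set $F\subset[0,T]$ of positive measure, there are $t$ and $h>0$ with $t,t+h\in F$ and
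\begin{equation}\label{large}
|(B-f)(t+h)-(B-f)(t)|>L\,X(t,h)\sqrt h .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat a fixed integer $L$. Let $h$ run through the numbers $2^{-m}<T$. Let $\Sigma_h$ be the set of $t\in[0,T-h]$ which satisfy \eqref{large}. Let $\pi_h(t)$ be the conditional probability of $\{t\in\Sigma_h\}$ given the field $X$, and put $\zeta_h=1_{\Sigma_h}-\pi_h$.

By independence of the increments, $\E[\zeta_h(t)\zeta_h(t')]=0$ for $|t-t'|>h$. Hence $\E(\int_I\zeta_h)^2\le2Th$ for every interval $I$. By the Borel--Cantelli lemma, almost surely $\int_I\zeta_h\to0$ for all intervals with rational endpoints. Since $|\zeta_h|\le1$, it follows that $\int_F\zeta_h\to0$ for all measurable sets $F$ at once.

By Fatou's lemma, almost surely there are a finite $C$ and a subsequence along which $\int_0^{T-h}X(t,h)\,dt\le C$. Let $F$ have positive measure. For small $h$ in this subsequence, $X(t,h)\le4C/|F|$ on a subset of $F\cap[0,T-h]$ of measure at least $|F|/2$. Among intervals of a given length, the centered one has the largest Gaussian measure. So on this subset $\pi_h$ is at least the probability that a standard normal variable exceeds $4LC/|F|$ in modulus.

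Thus $|F\cap\Sigma_h|=\int_F\pi_h+\int_F\zeta_h$ stays bounded away from zero along the subsequence. Finally, the measure of $\{t\in F:t+h\notin F\}$ tends to zero, by continuity of translations in $L^1$. For small $h$ in the subsequence there is therefore a time $t\in F\cap\Sigma_h$ with $t+h\in F$.
\end{proof}

\end{document}
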